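\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\M}{M}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Analysis of Adaptive Pareto Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity theorem of Kone, Kaufmann and Richert for Adaptive Pareto Exploration, an algorithm that finds up to $k$ nearly Pareto optimal arms in a multi-objective bandit. In each round the proof examines one confidence interval. Its length controls both relaxation parameters and, through an inequality about the true means alone, the gaps of both candidate arms. The samples are then counted for all arms together, using only $\log u\le u-1$. The algorithm and its confidence bonus are unchanged. The resulting bound has leading constant $24$ in place of $88$, and the two relaxations enter through their sum rather than their maximum. It also covers very large gaps, for which the original formula needs a correction.
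\end{abstract}

\section{Introduction}

In a multi-objective bandit, each pull of an arm returns a random vector with one coordinate per objective. \emph{Pareto Set Identification} (PSI) is the task of finding the arms whose mean vector no other arm exceeds in every coordinate. In the fixed-confidence version, the learner must be right with probability $1-\delta$ and is judged by the number of samples it uses.

Kone, Kaufmann and Richert \cite{kkr23} introduced a relaxation in which $k$ arms suffice, each optimal up to a tolerance $\eps_1$. They solved it with Adaptive Pareto Exploration (APE). Their main result \cite[Theorem~1]{kkr23} says that, up to logarithmic factors, arm $a$ costs $\max(\Delta_a,\eps_1,\omega^k)^{-2}$ samples. Here $\Delta_a$ is the gap of the arm and $\omega^k$ is the $k$-th largest margin of optimality. The purpose of this paper is to prove that result more simply.

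\paragraph{Related work}
The gaps $\Delta_a$ are due to Auer et al.\ \cite{auer16}, and APE descends from LUCB \cite{lucb} and UGapE \cite{ugap}. The proof in \cite{kkr23} compares the confidence bonus with $\omega^k$, $\Delta_a$ and $\eps_1$ in three separate lemmas, which rest on three auxiliary ones (Lemmas~3--5 and 8--10 there). For $\Delta_a$ it distinguishes four cases, with subcases, and each case passes between true and empirical means. Three more lemmas (Appendix~G there) invert the bonus with the help of the Lambert function. Among later works, \cite{kkr24} rewrites the gaps without reference to the Pareto set, and \cite{kkr25} analyzes a constrained version of APE, again by cases on the two candidate arms. We are not aware of an earlier simplification of the theorem.

Several of our ingredients are known. In game tree search, Kaufmann and Koolen \cite{kk17} and Huang et al.\ \cite{huang17} bound the width of a confidence interval from below by listing values that it must contain. We apply their idea to a pair of arms. The pigeonhole argument for $\omega^k$ and the passage from a sub-optimal arm to an optimal arm that dominates it come from \cite{kkr23}. Looking at the last pull of an arm, and bounding pull counts by the elapsed time, are standard (see, e.g., \cite{kk17,jdk23}). The only probabilistic input is the deviation inequality of \cite{kk21}, as in the original proof.

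\paragraph{Outline and contributions}
Section~\ref{sec:setting} recalls the problem. Section~\ref{sec:algo} describes APE through two sets of arms, which makes its correctness immediate. Section~\ref{sec:analysis} bounds the sample complexity and contains the two simplifications. The first is Lemma~\ref{lem:gap}, a bound on the gaps of an \emph{arbitrary} pair of arms that involves neither samples nor an algorithm. With it, the sampling rule is analyzed in one step, without asking which candidates are optimal. The second is to count the pulls of all arms together, so that one linear inequality replaces the inversion lemmas. No lemma of \cite{kkr23} is used, and Appendix~\ref{app:conc} reproduces the proof of the deviation inequality.

\section{Problem Setting}\label{sec:setting}

There are $K\ge2$ arms. A pull of arm $i\in[K]$ returns an independent draw from a distribution on $\mathbb{R}^D$ with mean $\vmu_i$ and $1$-subgaussian marginals. For $i,j\in[K]$, put
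\[
\M(i,j):=\max_{d\in[D]}\,(\mu_i^d-\mu_j^d),\qquad \omega_i:=\min_{j\ne i}\M(i,j).
\]
Thus $\M(i,i)=0$, and $\M(i,j)<0$ exactly when $j$ \emph{strictly dominates} $i$, meaning that $\vmu_j$ exceeds $\vmu_i$ in every coordinate. Since the maximum is subadditive,
\begin{equation}\label{eq:triangle}
\M(i,j)\le \M(i,l)+\M(l,j)\qquad\text{for all } i,j,l\in[K].
\end{equation}
The \emph{Pareto set} is $\cS^\star:=\{i:\omega_i\ge0\}$. Its members are called optimal and the other arms sub-optimal. For $\eps_1\ge0$, the set $\cS^\star_{\eps_1}:=\{i:\omega_i\ge-\eps_1\}$ consists of the arms that are not strictly dominated once $\eps_1$ is added to each of their coordinates.

\begin{definition}[\cite{kkr23}]\label{def:correct}
Let $k\in[K]$. A set $\widehat S\subseteq\cS^\star_{\eps_1}$ is \emph{correct for $\eps_1$-PSI-$k$} if it has exactly $k$ elements, or if it has fewer and contains $\cS^\star$.
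\end{definition}

Throughout, the risk $\delta\in(0,1)$ is fixed and
\[
\rho:=\frac{K(K-1)D}{2\delta}>1 .
\]

\section{Adaptive Pareto Exploration}\label{sec:algo}

Let $T_i(t)$ be the number of samples of arm $i$ collected before round $t$, and let $\widehat{\vmu}_i(t)$ be their average. We write $\M(i,j,t)$ for $\M(i,j)$ evaluated at these averages.

\subsection{Generic algorithm}

Given positive bonuses $\beta_{i,j}(t)$, let $\cE$ be the event that
\[
\big|(\widehat\mu_i^d(t)-\widehat\mu_j^d(t))-(\mu_i^d-\mu_j^d)\big|\le\beta_{i,j}(t)
\qquad\text{for all } t>K,\ i\ne j,\ d\in[D].
\]
Set $\M^\pm(i,j,t):=\M(i,j,t)\pm\beta_{i,j}(t)$ and $\omega_i^\pm(t):=\min_{j\ne i}\M^\pm(i,j,t)$. On $\cE$, taking the maximum over $d$ and then the minimum over $j\neq i$ gives
\begin{equation}\label{eq:valid}
\M^-(i,j,t)\le\M(i,j)\le\M^+(i,j,t),\qquad \omega_i^-(t)\le\omega_i\le\omega_i^+(t).
\end{equation}
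The algorithm tracks the arms certified as nearly optimal and the arms that may still be optimal:
\[
\OPT(t):=\{i:\omega_i^-(t)>-\eps_1\},\qquad \cO(t):=\{i:\omega_i^+(t)\ge0\}.
\]
After pulling each arm once, $\eps_1$-APE-$k$ does the following in rounds $t=K+1,K+2,\dots$, breaking ties arbitrarily.
\begin{enumerate}
\item If $|\OPT(t)|\ge k$, stop and return $k$ arms of $\OPT(t)$.
\item Otherwise, if $\cO(t)\subseteq\OPT(t)$, stop and return $\cO(t)$.
\item Otherwise, pull the less sampled of the two candidates
\[
b_t\in\argmax_{i\notin\OPT(t)}\omega_i^+(t),\qquad c_t\in\argmin_{j\ne b_t}\M^-(b_t,j,t).
\]
\end{enumerate}

\begin{remark}
This is Algorithm~1 of \cite{kkr23}, whose statistics are $g_i=-\omega_i^+$ and $h_i^{\eps_1}=\omega_i^-+\eps_1$. The second stopping test there requires $h_i^{\eps_1}>0$ on the empirical Pareto set and $\max(g_i,h_i^{\eps_1})>0$ outside it. The empirical Pareto set lies in $\cO(t)=\{i:g_i\le0\}$, so this test says that $\cO(t)\subseteq\OPT(t)$. In step~1, the original pseudo-code returns all of $\OPT(t)$. We keep $k$ of its arms, as Definition~\ref{def:correct} requires.
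\end{remark}

\begin{lemma}\label{lem:correct}
On $\cE$, any set returned by $\eps_1$-APE-$k$ is correct for $\eps_1$-PSI-$k$.
\end{lemma}
\begin{proof}
By \eqref{eq:valid}, $\cS^\star\subseteq\cO(t)$ and $\OPT(t)\subseteq\cS^\star_{\eps_1}$. This settles step~1. In step~2 we get $\cS^\star\subseteq\cO(t)\subseteq\OPT(t)\subseteq\cS^\star_{\eps_1}$ with $|\OPT(t)|<k$.
\end{proof}

\subsection{Instantiation}

With $\varphi(n):=\log(4+\log n)$, the bonus used in \cite{kkr23} is
\begin{equation}\label{eq:beta}
\beta_{i,j}(t):=2\sqrt{\Big(C+\varphi(T_i(t))+\varphi(T_j(t))\Big)\Big(\frac1{T_i(t)}+\frac1{T_j(t)}\Big)},
\qquad C:=C^g\big(\tfrac12\log\rho\big).
\end{equation}
Here $C^g$ is the Gaussian calibration function of \cite{kk21}:
\[
C^g(x):=\min_{1/2<\lambda<1}\frac{g(\lambda)+x}{\lambda},\qquad
g(\lambda):=2\lambda\big(1-\log(4\lambda)\big)+\log\zeta(2\lambda)-\tfrac12\log(1-\lambda).
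\]
The three terms of $g$ exceed $-0.78$, $0.49$ and $0.34$ respectively, so $g>0$. Moreover $\zeta(1.8)=1.882\ldots$, so $g(0.9)<1.28$. Taking $\lambda=0.9$ yields
\begin{equation}\label{eq:C}
0<32\,C\le 45.52+18\log\rho .
\end{equation}

\begin{lemma}[Kaufmann and Koolen \cite{kk21}; see Appendix~\ref{app:conc}]\label{lem:conc}
With the bonus \eqref{eq:beta}, $\mathbb{P}(\cE)\ge1-\delta$.
\end{lemma}

\section{Theoretical analysis}\label{sec:analysis}

We first recall the gaps of \cite{auer16,kkr23}. With $u^+:=\max(u,0)$ and $\min\emptyset:=+\infty$, they are
\begin{align}
\Delta_i&:=\max_{j\in\cS^\star}\big(-\M(i,j)\big) &&\text{if } i\notin\cS^\star,\label{eq:gapsub}\\
\Delta_i&:=\min\Big\{\min_{j\in\cS^\star\setminus\{i\}}\min\big(\M(i,j),\M(j,i)\big),\ \min_{j\notin\cS^\star}\big(\M(j,i)^++\Delta_j\big)\Big\} &&\text{if } i\in\cS^\star.\label{eq:gapopt}
\end{align}
Strict dominance is a strict partial order on a finite set, so every sub-optimal arm is strictly dominated by an optimal one. In particular, if $\cS^\star=\{i\}$ then \eqref{eq:gapopt} equals $\min_{j\ne i}\Delta_j$, which is how \cite{kkr23} defines the gap in that case.

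Let $\omega^k$ be the $k$-th largest of $\omega_1,\dots,\omega_K$, and put
\[
\widetilde\Delta_a:=\max(\Delta_a,\eps_1,\omega^k),\qquad
\Gamma_a:=\max\big(\Delta_a,\ \eps_1+(\omega^k)^+\big)\ \ge\ \widetilde\Delta_a .
\]
The sample bound stated in \cite[Theorem~1]{kkr23} is
\begin{equation}\label{eq:original}
\sum_{a\in[K]}N(\widetilde\Delta_a),\qquad
N(x):=\frac{88}{x^2}\log\left(\frac{2K(K-1)D}{\delta}\log\frac{12e}{x}\right).
\end{equation}
We prove the theorem in the following form. Both $N(0)$ and $F(0)$ are read as $+\infty$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $\eps_1\ge0$ and $k\in[K]$, and let the arms have $1$-subgaussian marginals. With probability at least $1-\delta$, any set returned by $\eps_1$-APE-$k$ is correct for $\eps_1$-PSI-$k$, and the number of samples it takes is at most
\[
\sum_{a\in[K]}F(\Gamma_a),\qquad
F(x):=1+\frac{24\log\rho+68\log(4w(x))+29}{x^2},\qquad
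w(x):=\max\Big(2,\log\frac{12e}{x}\Big).
\]
\end{theorem}

\begin{corollary}[Theorem~1 of \cite{kkr23}]\label{cor:original}
The bound of Theorem~\ref{thm:main} is at most \eqref{eq:original}, term by term, in each of the following cases:
\begin{enumerate}
\item[(i)] all $\widetilde\Delta_a\le 3.5$, with $\delta$, $K$ and $D$ arbitrary;
\item[(ii)] all $\widetilde\Delta_a\le12$, and $\rho\ge21$;
\item[(iii)] all $\widetilde\Delta_a<12e$, and $\delta$ is small enough in terms of $\max_a\widetilde\Delta_a$.
\end{enumerate}
\end{corollary}

No condition on large gaps is stated in \cite{kkr23}, but one is necessary. The function $N$ is undefined for $x\ge12e$ and tends to $-\infty$ as $x\uparrow12e$. It can also be too small to pay for the initial pulls. For example, take $K=2$, $D=1$ and means $0$ and $1$. Then \eqref{eq:original} is less than $1$ for $(\eps_1,\delta)=(30,0.1)$ and less than $2$ for $(\eps_1,\delta)=(12,0.9)$, although the algorithm always takes at least two samples. Theorem~\ref{thm:main} has no such restriction.

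\paragraph{Proof of Theorem~\ref{thm:main}}
The definition of the gaps enters only through the next lemma.

\begin{lemma}\label{lem:gap}
Let $b\ne c$ be any two arms. An interval that contains $0$, $\omega_b$ and $\M(b,c)$ has length at least $\max(\Delta_b,\Delta_c)$.
\end{lemma}
\begin{proof}
Write the interval as $[-x,y]$ with $x,y\ge0$. For every arm $j$, including $j=b$, we have $-\M(b,j)\le x$. By \eqref{eq:triangle}, also $-\M(c,j)\le\M(b,c)-\M(b,j)\le x+y$. Hence $\Delta_b\le x$ if $b$ is sub-optimal, and $\Delta_c\le x+y$ if $c$ is sub-optimal.

For an optimal arm it is enough to find one term of \eqref{eq:gapopt} that is at most $x+y$. If $c$ is optimal, take $j=b$. This term is at most $y$ when $b$ is optimal, and at most $y+\Delta_b\le y+x$ otherwise. If $b$ is optimal, let $c^\star$ be an optimal arm that equals or strictly dominates $c$. When $c^\star\ne b$, the term $j=c^\star$ is at most $\M(b,c^\star)\le\M(b,c)\le y$. When $c^\star=b$, we have $\M(c,b)<0$, and the term $j=c$ equals $\Delta_c\le x+y$.
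\end{proof}

The sampling rule supplies such an interval in every round.

\begin{lemma}\label{lem:round}
On $\cE$, if the algorithm pulls an arm in round $t>K$, then $\max(\Gamma_{b_t},\Gamma_{c_t})\le2\beta_{b_t,c_t}(t)$.
\end{lemma}
\begin{proof}
We drop $t$ from the notation and consider $I:=[\M^-(b,c),\M^+(b,c)]$, which has length $2\beta_{b,c}$. By the choice of $c$, its left endpoint is $\omega_b^-$, and $\omega_b^-\le-\eps_1$ because $b\notin\OPT$.

Its right endpoint is at least $\omega_b^+=\max_{i\notin\OPT}\omega_i^+$. Since step~2 did not stop the algorithm, some $i\notin\OPT$ has $\omega_i^+\ge0$. Since step~1 did not, one of the $k$ arms with the largest $\omega_i$ lies outside $\OPT$, and it has $\omega_i^+\ge\omega_i\ge\omega^k$. Together with \eqref{eq:valid}, this shows that
\[
-\eps_1,\quad 0,\quad \max(\omega^k,0),\quad \omega_b,\quad \M(b,c)\qquad\text{all lie in } I .
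\]
The length of $I$ is therefore at least $\eps_1+\max(\omega^k,0)$, and it is at least $\max(\Delta_b,\Delta_c)$ by Lemma~\ref{lem:gap}.
\end{proof}

By Lemmas~\ref{lem:correct} and~\ref{lem:conc}, it remains to count the samples on $\cE$. We may assume that all $\Gamma_a>0$. Suppose that the algorithm makes at least $s\ge1$ pulls after the initialization, and let $p_a$ be the number of pulls of arm $a$ among the first $s$ of them. Just before the last of these $p_a$ pulls, arm $a$ has $p_a$ samples and the other candidate has between $p_a$ and $s$. Lemma~\ref{lem:round} and \eqref{eq:beta} then give
\begin{equation}\label{eq:count}
p_a\Gamma_a^2\le32\,C+64\,\varphi(s).
\end{equation}
This also holds when $p_a=0$.

We now bound $\varphi(s)$ by an affine function of $s$. Put $w_a:=w(\Gamma_a)\ge2$ and $z_a:=s\Gamma_a^2/(144K)$. Two applications of $\log u\le u-1$ give
\begin{gather*}
4+\log s=2+2\log\frac{12e}{\Gamma_a}+\log K+\log z_a\le 2w_a+1+\log K+z_a,\\
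\varphi(s)\le\log(4w_a)+\frac{2w_a+1+\log K+z_a}{4w_a}-1\le\log(4w_a)+\frac{\log K+z_a-3}{8}.
\end{gather*}
Substituting in \eqref{eq:count},
\[
p_a\le\frac{32\,C+8\log K-24+64\log(4w_a)}{\Gamma_a^2}+\frac{s}{18K}.
\]
By \eqref{eq:C} and $K^2\le4\rho$, we have $32\,C+8\log K-24\le 22\log\rho+27.1$. Summing over $a$ and using $\sum_ap_a=s$, we obtain
\[
s\le\frac{18}{17}\sum_{a\in[K]}\frac{22\log\rho+64\log(4w_a)+27.1}{\Gamma_a^2}\le\sum_{a\in[K]}\big(F(\Gamma_a)-1\big).
\]
Thus the algorithm stops, and adding the $K$ initial pulls proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $F$ is decreasing, $F(\Gamma_a)\le F(\widetilde\Delta_a)$. For $0<x<12e$,
\[
x^2\big(N(x)-F(x)\big)=64\log\rho-\psi(x),\qquad
\psi(x):=x^2+29+68\log(4w(x))-88\log\Big(4\log\frac{12e}{x}\Big).
\]
The function $\psi$ is increasing and does not depend on $\delta$, which gives (iii). Case (i) follows from $\psi(3.5)<0$, and case (ii) from $\psi(12)<193<64\log21$.
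\end{proof}

\begin{remark}
The argument avoids two steps of the original proof that would need more justification. That proof bounds $\beta_{b_t,c_t}(t)$ by its value when both counts equal the smaller one, on the grounds that the bonus decreases in the counts. However, \eqref{eq:beta} tends to infinity when one count grows and the other stays fixed. Inequality \eqref{eq:count} needs no such monotonicity. The original inversion also replaces $C^g(x)$ by the approximation $x+\log x$, whereas \eqref{eq:C} holds for the exact function.
\end{remark}

\section{Conclusion and perspective}

The guarantee for APE follows from one observation: until the algorithm stops, the confidence interval for $\M(b_t,c_t)$ contains five numbers whose spread is at least the relaxed gap of either candidate. Lemma~\ref{lem:gap} does not depend on the algorithm and Lemma~\ref{lem:round} does not depend on the form of the bonus, so both can be reused with other confidence intervals. We leave open whether a similar inequality for pairs of arms shortens the analysis of the constrained problem in \cite{kkr25}.

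\appendix
\section{Validity of the confidence intervals}\label{app:conc}

The inequality behind Lemma~\ref{lem:conc} is \cite[Theorem~9]{kk21}. It is stated there for Gaussian arms and is known to hold for subgaussian ones (see \cite[Appendix~G]{jdk23}). The paper \cite{kkr23} quotes its consequence for pairs of arms without proof. For the reader's convenience we give the argument, which is that of Kaufmann and Koolen.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix a pair $\{i,j\}$ and a coordinate $d$, and let $\lambda$ attain the minimum defining $C$. Omitting $t$, let $S_a$ be the sum of the centered $d$-th coordinates of the $T_a$ samples of arm $a$. One arm is pulled per round, so for all real $\eta_i,\eta_j$ the process $\prod_{a\in\{i,j\}}\exp(\eta_aS_a-\eta_a^2T_a/2)$ is a nonnegative supermartingale that starts at $1$.

Integrate $\eta_i$ and $\eta_j$ independently against the mixture that gives weight $m^{-2\lambda}/\zeta(2\lambda)$ to $\mathcal{N}(0,1/y_m)$, where $y_m:=(1/\lambda-1)e^{4\lambda(m-1)}$ for $m\ge1$. The result is the supermartingale $W_iW_j$, with
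\[
W_a=\sum_{m\ge1}\frac{m^{-2\lambda}}{\zeta(2\lambda)}\sqrt{\frac{y_m}{y_m+T_a}}\ \exp\left(\frac{S_a^2}{2(y_m+T_a)}\right).
\]
When $T_a\ge1$, keep only the term $m=1+\lfloor(\log T_a)/(4\lambda)\rfloor$. For this $m$,
\[
y_m+T_a\le \frac{T_a}{\lambda},\qquad \frac{y_m}{y_m+T_a}\ge(1-\lambda)e^{-4\lambda},\qquad m\le\frac{4+\log T_a}{4\lambda},
\]
and hence $\log W_a\ge\lambda S_a^2/(2T_a)-2\lambda\varphi(T_a)-g(\lambda)$. By Ville's inequality, with probability at least $1-1/\rho$ we have $W_iW_j\le\rho$ at all times. In that case, for all $t>K$,
\[
\frac{S_i^2}{T_i}+\frac{S_j^2}{T_j}\le4\big(C+\varphi(T_i)+\varphi(T_j)\big),
\]
and the Cauchy--Schwarz inequality gives $|S_i/T_i-S_j/T_j|\le\beta_{i,j}(t)$. A union bound over the $K(K-1)D/2=\rho\delta$ choices of $\{i,j\}$ and $d$ finishes the proof.
\end{proof}

\end{document}
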